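# A Short Proof of the Characterisation of $\mathcal B$-Essential Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roverato and La Rocca showed that, among the chain graphs consistent with a labelled block ordering $\mathcal B$, the union of a Markov equivalence class is a chain graph equivalent to the members of the class. They also characterised these unions, the $\mathcal B$-essential graphs, and constructed them by merging chain components. We prove these results directly from the definitions, for arbitrary $\mathcal B$. The central step is one extremal argument: if an arrow of a chain graph is missing from an equivalent graph, then some missing arrow can be removed by a merging. The two graphs need not be nested, so no theory of joins of chain graphs is required. The corresponding theorems on largest chain graphs and essential graphs are obtained rather than assumed.

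**Keywords:** $\mathcal B$-essential graph; chain graph; labelled block ordering; largest chain graph; Markov equivalence; meta-arrow.

## 1 Introduction

A chain graph (CG) describes conditional independencies by means of arrows and lines, here under the Lauritzen-Wermuth-Frydenberg (LWF) Markov property. Different CGs may describe the same independencies, and structural learning benefits from having one representative for each equivalence class. For unrestricted CGs this is the *largest chain graph* (Frydenberg, 1990). For directed acyclic graphs (DAGs) it is the *essential graph* (Andersson *et al.*, 1997a). Both can be reached by merging chain components (Studený, 2004; Roverato, 2005; see also Studený *et al.*, 2009).

Roverato and La Rocca (2004), hereafter RL, extended this theory to variables arranged in ordered blocks, each block being required to induce an undirected graph, a DAG or a general CG. Their representative, the $\mathcal B$-*essential graph*, is the union of all equivalent graphs meeting these requirements. Their main result is that this union is an equivalent CG, and that it is recognised by the absence of admissible mergings. La Rocca and Roverato (2008) gave an efficient order for the mergings. For the case in which all blocks are DAGs, Bang and Didelez (2023) derived the chain graph property from the orientation rules of Meek (1995).

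The proof in RL has two stages. The first shows that a suitably enlarged equivalence class is closed under the join $\vee$ of CGs, and hence has a largest element. It relies on Frydenberg's (1990) theorem on joins, and on results of Studený (2004) and Roverato (2005) for graphs without flags. The second stage reaches the largest element through Roverato's merging theorems, which compare *nested* graphs.

We show that the first stage can be dropped. Lemma 5 below finds an admissible merging by comparing two equivalent graphs that need not be nested. A graph admitting no merging is then automatically the largest in its class. The lemma is modelled on the way Chickering (1995, Lemma 2) finds a covered arrow on which two equivalent DAGs disagree. Peña (2011) also compares non-nested CGs, in the more general setting of model inclusion, by a much longer argument involving splits as well as mergings. Our contribution is the direct proof of Lemma 5 and the resulting route to the theorem. The other ingredients are known, and we prove them too, so that the whole argument is on display.

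Section 2 fixes notation and Section 3 treats block orderings. The characterisation is proved in Section 4, and Section 5 compares the two proofs.

## 2 Preliminaries and Notation

### 2.1 Graph theory

A graph $\mathcal G=(V,E)$ has a finite vertex set $V$ and a set $E$ of ordered pairs of distinct vertices. It has the *line* $\alpha-\gamma$ if $E$ contains both $(\alpha,\gamma)$ and $(\gamma,\alpha)$, and the *arrow* $\alpha\to\gamma$ if $E$ contains only the first pair. Unions and inclusions of graphs refer to their edge sets. Thus, for graphs with the same skeleton, $\mathcal K\subseteq\mathcal H$ means that every arrow of $\mathcal H$ is an arrow of $\mathcal K$. We write $\mathrm{pa}_{\mathcal G}(A)$ for the set of vertices with an arrow pointing at a vertex of $A$.

Paths, cycles and connectedness refer to the skeleton unless stated otherwise. A path or cycle is *chordless* if only its consecutive vertices are adjacent. A shortest path between two vertices within a given vertex set is chordless. An undirected graph is *decomposable* if it has no chordless cycle of length at least four.

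A graph is a CG if it has no *semi-directed cycle*, that is, no cycle with at least one arrow and all its arrows pointing the same way round. Its *chain components* are the connected components left when the arrows are deleted. A *minimal complex*, or simply a *complex*, is a chordless path
$$\beta\to\delta_1-\cdots-\delta_r\leftarrow\gamma,\qquad r\ge1 .$$
It is an *immorality* if $r=1$. A *flag* is a chordless path $\beta\to\gamma-\delta$.

We record the usual ordering of chain components numerically. A *height function* of $\mathcal G$ is a real function $h$ on $V$ such that $h(\alpha)<h(\gamma)$ for every arrow $\alpha\to\gamma$ and $h(\alpha)=h(\gamma)$ for every line $\alpha-\gamma$. The heights of two adjacent vertices determine the edge between them. In particular, edges inside a chain component are lines, and all edges between two chain components point the same way.

**Proposition 1**

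*(i) A graph is a CG if and only if it has a height function, which may be taken integer-valued.*

*(ii) If a vertex of a chordless path in a CG is higher than both endpoints, then the path contains a complex.*

**Proof.** (i) A height function excludes semi-directed cycles. Conversely, in a CG let $h(\gamma)$ count the vertices, $\gamma$ included, from which $\gamma$ can be reached along lines and forward arrows.

(ii) Take a maximal run of consecutive vertices of greatest height, together with its two neighbours on the path. □

The next fact is classical (Dirac, 1961; Tarjan and Yannakakis, 1984). We recall a known short argument.

**Proposition 2** *The vertices of a decomposable graph can be numbered, starting from any given vertex $\alpha$, so that the earlier neighbours of each vertex form a complete set.*

**Proof.** Use induction on the number of vertices. If $\alpha$ is adjacent to all other vertices, put it first and number the rest by induction.

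Otherwise, let $C$ be maximal among the connected sets containing $\alpha$ for which the set $R$ of vertices neither in $C$ nor adjacent to $C$ is nonempty. Let $S$ consist of the vertices outside $C\cup R$. By maximality, every vertex of $S$ is adjacent to all of $R$. Moreover $S$ is complete, since a shortest path through $C$ between two non-adjacent vertices of $S$ would form a chordless cycle with a vertex of $R$. By induction, number first $C\cup S$, starting from $\alpha$, and then $R$. The earlier neighbours of a vertex of $R$ consist of $S$ and a complete subset of $R$, so they form a complete set. □

### 2.2 Markov equivalence

We call two CGs *equivalent* if they have the same skeleton and the same complexes. This holds exactly when they are LWF Markov equivalent (Frydenberg, 1990, Theorem 5.6; Andersson *et al.*, 1997b, Theorem 3.1). As in RL, this criterion serves only to translate the statistical question into a graphical one.

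**Definition 1** Let $A$ and $D$ be chain components of a CG $\mathcal G$, with at least one arrow from $A$ to $D$. The set of all such arrows is the *meta-arrow* $A\rightrightarrows D$, and *merging* it means turning them all into lines. Writing $P=\mathrm{pa}_{\mathcal G}(D)$, the meta-arrow is *insubstantial* if

(a) $P\cap A$ is complete;

(b) $P\setminus A\subseteq\mathrm{pa}_{\mathcal G}(\alpha)$ for every $\alpha\in P\cap A$.

It is *strongly insubstantial* if, in addition, the inclusions in (b) are equalities. □

RL attach these adjectives to the arrowhead of the meta-arrow.

## 3 $\mathcal B$-consistent chain graphs

The definitions in this section are those of RL. Throughout, we fix a *labelled block ordering* $\mathcal B=(V_1^{\ell_1},\dots,V_k^{\ell_k})$. This is an ordered partition of $V$ into blocks with labels $\ell_i\in\{u,d,g\}$.

**Definition 2** Consider a CG in which every edge between two blocks is an arrow pointing at the later block, and every edge inside a $u$-block is a line. It is

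(a) $\mathcal B$-*consistent* (a $\mathcal B$-CG) if no $d$-block contains a line;

(b) *weakly $\mathcal B$-consistent* (a $w\mathcal B$-CG) if the chain components inside $d$-blocks are decomposable and no flag has its line inside a $d$-block. □

Every $\mathcal B$-CG is a $w\mathcal B$-CG, and each chain component of a $w\mathcal B$-CG lies in one block. If $\beta\to\gamma-\delta$ in a CG and $\beta,\delta$ are adjacent, then $\beta\to\delta$. The condition on flags can therefore be restated as follows:
$$\text{in a $d$-block, all vertices of a chain component have the same parents.}\tag{1}$$

**Definition 3** The $\mathcal B$-*essential graph* $\mathcal G^{\mathcal B}$ of a $\mathcal B$-CG $\mathcal G$ is the union of all $\mathcal B$-CGs equivalent to $\mathcal G$. □

**Definition 4** A meta-arrow $A\rightrightarrows D$ of a $w\mathcal B$-CG is $\mathcal B$-*insubstantial* if $A\cup D$ lies in one block and the meta-arrow is insubstantial, strongly so if the block has label $d$. □

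The two kinds of consistency are linked by a standard orientation argument, which RL use for their Theorem 10.

**Lemma 3** *Every $w\mathcal B$-CG $\mathcal H$ is the union of a nonempty family of $\mathcal B$-CGs equivalent to $\mathcal H$.*

**Proof.** Number each chain component inside a $d$-block as in Proposition 2, and direct its lines from earlier to later vertices. Call the result $\mathcal K$. Take an integer height function of $\mathcal H$ and add $j/(|V|+1)$ at each vertex numbered $j$. This gives a height function of $\mathcal K$, so $\mathcal K$ is a $\mathcal B$-CG.

Complexes whose interior lies in a $u$-block or a $g$-block involve only unchanged edges. All other complexes of either graph are immoralities. Those of $\mathcal H$ persist in $\mathcal K$. A new immorality would arise either from a flag with its line in a $d$-block, or from two non-adjacent earlier neighbours of a vertex, and both are excluded. Hence $\mathcal K$ is equivalent to $\mathcal H$.

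Finally, a line inside a $d$-block can be given either direction by starting the numbering at the appropriate endpoint. The graphs $\mathcal K$ so obtained therefore have union $\mathcal H$. □

## 4 Graphical characterisation of $\mathcal B$-CGs

### 4.1 Merging meta-arrows

We first check that $\mathcal B$-insubstantial meta-arrows may be merged, which is one direction of Theorem 13 of RL. We then show how to find one.

**Lemma 4** *Merging a $\mathcal B$-insubstantial meta-arrow $A\rightrightarrows D$ of a $w\mathcal B$-CG $\mathcal H$ gives an equivalent $w\mathcal B$-CG $\mathcal H'$.*

**Proof.** Put $P=\mathrm{pa}_{\mathcal H}(D)$. Take a height function of $\mathcal H$ and lower $D$ to the height of $A$. The vertices of $P\setminus A$ are parents of $A$, so they remain below $D$. We obtain a height function of $\mathcal H'$, which is thus a CG, with chain component $A\cup D$.

Each vertex of $P\cap A$ is adjacent to all other vertices of $P$. Hence no complex of $\mathcal H$ uses an arrow of $A\rightrightarrows D$, and all complexes of $\mathcal H$ persist. A new complex would contain a line $\alpha-\delta$ with $\alpha\in P\cap A$ and $\delta\in D$. Follow the complex from $\alpha$ through $\delta$ until it first leaves $D$, say at $\beta$. Either $\beta\in A$ or $\beta$ is an endpoint of the complex, and in both cases $\beta\in P$. Then $\alpha$ and $\beta$ are joined by a chord, which is impossible. So $\mathcal H'$ is equivalent to $\mathcal H$.

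Weak consistency needs checking only for $A\cup D$, and only if it lies in a $d$-block. By (1) and strong insubstantiality, all its vertices have parent set $P\setminus A$ in $\mathcal H'$, so (1) is preserved. Suppose that $A\cup D$ contains a chordless cycle of length at least four. In a $\mathcal B$-CG equivalent to $\mathcal H$, which exists by Lemma 3, a highest vertex of the cycle forms an immorality with its two neighbours on the cycle. This immorality is absent from $\mathcal H'$, contradicting equivalence. □

**Lemma 5** *Let $\mathcal H$ and $\mathcal K$ be equivalent $w\mathcal B$-CGs. Call an arrow of $\mathcal H$ lost if it is reversed or is a line in $\mathcal K$. If there is a lost arrow, then some $\mathcal B$-insubstantial meta-arrow of $\mathcal H$ contains a lost arrow.*

**Proof.** Chain components and parents will refer to $\mathcal H$, whereas $h$ is a height function of $\mathcal K$. Thus an arrow $\beta\to\gamma$ of $\mathcal H$ is lost exactly when $h(\beta)\ge h(\gamma)$.

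Among the chain components entered by a lost arrow, let $D$ be lowest for some height function of $\mathcal H$, and put $P=\mathrm{pa}(D)$. Then
$$\text{no arrow pointing at a vertex of $P$ is lost.}\tag{2}$$
Choose $\alpha\in P$ with $h(\alpha)$ greatest, and let $A$ be its chain component. Let $m$ be the minimum of $h$ on $D$. Since a lost arrow enters $D$, we have $h(\alpha)\ge m$. We show that $A\rightrightarrows D$ is the required meta-arrow.

A chordless path from $\beta\in P$ to $\xi\in D$ within $D\cup\{\beta\}$ has only one arrow in $\mathcal H$. It contains no complex of $\mathcal H$, and hence none of $\mathcal K$. By Proposition 1(ii),
$$h\le\max\{h(\beta),h(\xi)\}\quad\text{along every such path.}\tag{3}$$

*Step 1: $A\rightrightarrows D$ contains a lost arrow and lies in one block.* Apply (3) to a shortest path within $D\cup\{\alpha\}$ from $\alpha$ to a vertex of $D$ where $h=m$. Its first edge, say $\alpha\to\delta$, is lost. Arrows between blocks are never lost, so $A\cup D$ lies in one block.

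*Step 2: if $\beta,\gamma\in P$ are distinct and non-adjacent, then $h(\beta),h(\gamma)<m$.* Put $t=\max\{h(\beta),h(\gamma)\}$. A shortest path from $\beta$ to $\gamma$ through $D$ is a complex of $\mathcal H$, and hence of $\mathcal K$. Its interior therefore lies in a connected component $C$ of $\{\xi\in D: h(\xi)>t\}$. It suffices to show that $C=D$.

If not, since $D$ is connected, some $\xi\in D\setminus C$ is adjacent to $C$, and then $h(\xi)\le t$. By (3), a shortest path from $\beta$ to $\xi$ within $C\cup\{\beta,\xi\}$ can have no interior vertex. So $\xi$ is adjacent to $\beta$, and likewise to $\gamma$. Now $\beta\to\xi\leftarrow\gamma$ is an immorality of $\mathcal H$, and hence of $\mathcal K$, contradicting $h(\xi)\le t$.

*Step 3: $A\rightrightarrows D$ is insubstantial.* Since $h(\alpha)\ge m$, Step 2 shows that $\alpha$ is adjacent to all other vertices of $P$. It also shows that any non-adjacent pair $\beta,\gamma\in P$ gives an immorality $\beta\to\alpha\leftarrow\gamma$ in $\mathcal K$. This immorality belongs to $\mathcal H$ too, so neither $\beta$ nor $\gamma$ is in $A$. Thus every vertex of $P\cap A$ is adjacent to all other vertices of $P$, which gives condition (a) of Definition 1.

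Let $\beta\in P\setminus A$. An arrow $\alpha\to\beta$ in $\mathcal H$ would be lost by the choice of $\alpha$, contrary to (2). Hence $\beta\to\alpha$, and so all edges between $\beta$ and $A$ point at $A$. This gives condition (b).

*Step 4: in a $d$-block, $A\rightrightarrows D$ is strongly insubstantial.* By (1), it suffices to show that $\mathrm{pa}(\alpha)\subseteq P$. Let $\beta\to\alpha$ in $\mathcal H$, and take $\delta$ from Step 1. By (2), $\mathcal K$ contains $\beta\to\alpha\leftarrow\delta$ or $\beta\to\alpha-\delta$. If $\beta$ and $\delta$ were non-adjacent, this would be an immorality absent from $\mathcal H$ or a forbidden flag. So they are adjacent, and $\beta\to\alpha\to\delta$ in $\mathcal H$ forces $\beta\to\delta$. Hence $\beta\in P$. □

### 4.2 Construction and characterisation of $\mathcal G^{\mathcal B}$

The main result follows at once. Part (i) contains Theorem 10 and Corollary 11 of RL, part (ii) is their construction, and part (iii) is their Theorem 14.

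**Theorem 6** *Let $\mathcal B$ be any labelled block ordering of $V$.*

*(i) For every $\mathcal B$-CG $\mathcal G$, the graph $\mathcal G^{\mathcal B}$ is a CG equivalent to $\mathcal G$. It is the largest $w\mathcal B$-CG equivalent to $\mathcal G$.*

*(ii) Starting from $\mathcal G$ and merging $\mathcal B$-insubstantial meta-arrows one at a time, in any order, until none remains, one obtains $\mathcal G^{\mathcal B}$.*

*(iii) A graph is the $\mathcal B$-essential graph of some $\mathcal B$-CG if and only if it is a $w\mathcal B$-CG with no $\mathcal B$-insubstantial meta-arrow.*

**Proof.** Let $\mathcal H$ be a $w\mathcal B$-CG with no $\mathcal B$-insubstantial meta-arrow. By Lemma 5, every equivalent $w\mathcal B$-CG $\mathcal K$ retains all arrows of $\mathcal H$, that is, $\mathcal K\subseteq\mathcal H$. By Lemma 3, there are $\mathcal B$-CGs equivalent to $\mathcal H$, and $\mathcal H$ is the union of some of them. It is therefore the union of all of them, and so it is the $\mathcal B$-essential graph of each. This proves sufficiency in (iii).

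Now start from any $\mathcal B$-CG $\mathcal G$. Each merging reduces the number of chain components, so the process in (ii) stops. By Lemma 4 it stops at a $w\mathcal B$-CG $\mathcal H$ equivalent to $\mathcal G$, with no $\mathcal B$-insubstantial meta-arrow. By the first paragraph, $\mathcal H=\mathcal G^{\mathcal B}$ and $\mathcal H$ contains every equivalent $w\mathcal B$-CG. This proves (i), (ii) and necessity in (iii). □

The same lemmas give Theorems 12 and 13 of RL.

**Corollary 7** *Let $\mathcal H$ be a $w\mathcal B$-CG.*

*(i) Every equivalent $w\mathcal B$-CG $\mathcal K\supsetneq\mathcal H$ can be reached from $\mathcal H$ by merging one meta-arrow at a time, passing only through equivalent $w\mathcal B$-CGs.*

*(ii) Merging a meta-arrow of $\mathcal H$ gives an equivalent $w\mathcal B$-CG if and only if the meta-arrow is $\mathcal B$-insubstantial.*

**Proof.** (i) Lemma 5 gives a $\mathcal B$-insubstantial meta-arrow $A\rightrightarrows D$ with an arrow that is a line in $\mathcal K$. The lines of $\mathcal H$ are lines of $\mathcal K$, so $A\cup D$ lies in one chain component of $\mathcal K$. The merged graph is thus still contained in $\mathcal K$. Apply Lemma 4 and repeat.

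(ii) Sufficiency is Lemma 4. For necessity, apply Lemma 5 with the merged graph as $\mathcal K$. Only the merged meta-arrow contains lost arrows. □

## 5 Discussion

The proof in RL imports four groups of results:

- preservation of equivalence under joins (Frydenberg, 1990, Proposition 5.4);
- preservation under joins of the absence of flags and of decomposability (from Studený, 2004 and Roverato, 2005);
- equivalence of any CG lying between two equivalent CGs (Roverato, 2005, Proposition 1);
- the merging theorems for CGs and for CGs without flags (Roverato, 2005, Theorems 7, 8, 10 and 11).

It then adapts them to block orderings. None of them is invoked here. Lemmas 3 and 4 verify two facts that the earlier proof also needs, and Lemma 5 replaces all the rest. In particular, the auxiliary closure theorem for joins (RL, Theorem 8) is neither needed nor reproved.

With $\mathcal B=(V^g)$, Theorem 6 gives the existence of the largest CG and its characterisation by mergings. With $\mathcal B=(V^d)$, it shows that the essential graph of a DAG is an equivalent CG, and gives the characterisation of Studený (2004) and Roverato (2005). The general case costs little more than these two. In Lemma 5 the order of the blocks enters only through the remark that arrows between blocks are never lost, and the labels enter only in Step 4.
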